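# On the Exact Convergence of Continuous Single-timescale Actor-critic without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous state space, an exact linear critic generally needs infinitely many features. The finite-time theory of single-timescale actor-critic excludes such critics. It rests on a lower bound for the eigenvalues of the temporal-difference (TD) matrix, and its admissible step-size ratio vanishes as features are added. We replace this bound by a representation condition: besides the value function, the critic's function space should contain the *visitation score* $\nabla_\theta\log\nu_\theta$. The single-sample algorithm with a TD(0) critic then reaches exact stationarity at rate $\mathcal O(T^{-1/2})$, at a fixed step-size ratio, from one restarted trajectory and with no ergodicity assumption. For a Sobolev kernel, the condition holds in every MDP with smooth densities, rewards and policies on a cube or torus of any dimension. It cannot be dropped: we construct one MDP with an exactly realizable value function on which every fixed ratio fails. Our upper and lower bounds on the resulting error floor agree up to logarithmic factors. The main tool is a maximal regularity estimate for the moving TD operator.

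## 1. Introduction

Actor-critic methods are the standard approach to learning continuous control. In their usual form, the policy and the value estimate are both updated after each transition, with step sizes in a fixed ratio $c=\alpha_t/\beta_t$. Chen et al. (2021) and Olshevsky & Gharesifard (2023) proved finite-time bounds for this single-timescale scheme under i.i.d. sampling. Chen & Zhao (2025) considered Markovian sampling in continuous state-action spaces, and bounded the average squared policy gradient by $\mathcal O(T^{-1/2}\log^2T)+\mathcal O(\epsilon_{\rm app})$, where $\epsilon_{\rm app}$ is the critic's approximation error.

These results assume that the TD matrix satisfies $A_\theta\succeq\lambda I$. In a continuous space, this assumption conflicts with making $\epsilon_{\rm app}$ small. With $d$ normalized features, $\operatorname{tr}A_\theta\le2$, so $\lambda\le2/d$. The ratio permitted by Chen & Zhao (2025, Eq. (34)) is at most a multiple of $\lambda$. Refining the critic therefore sends $c$ to zero and restores the separation of timescales. This leaves open the question that motivates the continuous theory:

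*Can actor-critic with a fixed step-size ratio converge exactly in a continuous state space?*

The difficulty is that an infinite-dimensional critic has infinitely many modes that learn more slowly than the actor moves, however small $c$ is. We show that the answer depends on a function that the algorithm never estimates, the gradient of the log visitation density.

1. We prove a finite-time bound that involves no eigenvalue, mixing time or dimension (Theorem 5.1). Its error floor vanishes when the critic space contains the value function and the visitation score. We obtain the rate $\mathcal O(T^{-1/2})$, and almost sure convergence of the gradient under decreasing steps (Corollary 5.2).

2. We verify both conditions from smoothness of the MDP and the policy alone (Proposition 4.4). To our knowledge, this is the first exact convergence result for the single-timescale algorithm in a nonparametric class of continuous MDPs.

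3. We show that realizability of the value function is insufficient at every ratio, and we determine the worst-case floor up to logarithms (Theorem 5.3).

*Table 1.* Single-timescale actor-critic for discounted reward. The last column bounds the average of $\mathbb E\|\nabla J\|^2$.

| Reference | States / actions | Critic dimension | Key condition | Sampling | Bound |
|---|---|---|---|---|---|
| Chen et al. (2021) | Infinite / finite | Finite | $\lambda>0$ | i.i.d. | $T^{-1/2}$ + floor |
| Olshevsky & Gharesifard (2023) | Finite / finite | Finite | $\lambda>0$ | i.i.d. | $T^{-1/2}$ + floor |
| Chen & Zhao (2025) | Infinite / infinite | Finite | $\lambda>0$, uniform ergodicity | Two chains | $T^{-1/2}\log^2T$ + floor |
| Corollary 5.2 | Infinite / infinite | Infinite | Smooth MDP | One chain | $T^{-1/2}$ |

### 1.1. Related Work

**Actor-critic methods.** Our final step is a small-gain argument, as in Olshevsky & Gharesifard (2023), but applied to a different error quantity. Tian et al. (2023) treat neural networks on finite state spaces, with an approximation term in the bound. Kumar et al. (2026) and Hamza & Chen (2026) obtain global optimality rates for finite MDPs. Zorba et al. (2026) study exact mirror descent updates in Polish spaces. They use finitely many features and an eigenvalue bound, and their single-loop estimate retains a term proportional to the step-size ratio. Wang et al. (2024) remove the critic's approximation error by using policy-dependent compatible features. We keep a fixed feature map and TD(0).

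**TD learning and gradient bias.** For a fixed policy, TD bounds without an eigenvalue assumption are due to Bhandari et al. (2018) and, for kernels, Berthier et al. (2022). The visitation score appears in Morimura et al. (2010). Our identity (5) is the state-value form of a formula of Wen et al. (2021), who estimate the bias with an additional critic. Our use of it is related to compatible approximation (Sutton et al., 1999; Konda & Tsitsiklis, 2003) and to double robustness (Xu et al., 2021).

**Maximal regularity.** Testing a parabolic equation against a Hilbert transform in time goes back to Kaplan (1966). Dier & Zacher (2017) and Auscher & Egert (2016) combine this idea with commutator estimates for time-dependent forms, and we borrow that method. What we add is an estimate that holds without a spectral gap, uniformly in the horizon, and is quadratic in the speed of the policy.

**Notation.** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms. Gradients are taken in $\theta$.

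## 2. Preliminaries

**Markov Decision Process.** The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel. The transition kernel is $P$, the reward satisfies $|r|\le\bar r$, the discount factor is $\gamma\in(0,1)$, and the initial law is $\eta$. For $\theta\in\mathbb R^{d_\theta}$, the policy $\pi_\theta(\cdot|s)$ has a positive density with respect to a measure that does not depend on $\theta$. Its score $\psi_\theta=\nabla\log\pi_\theta$ is bounded and Lipschitz throughout (Assumption 4.1).

Let $P_\theta$ be the induced state kernel, $V_\theta$ the value function, and $J(\theta)=\int V_\theta\,d\eta$. The discounted visitation distribution $\nu_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\eta P_\theta^t$ satisfies

$$\nu_\theta=(1-\gamma)\eta+\gamma\nu_\theta P_\theta.\tag{1}$$

We write $\|\cdot\|_\theta$ for the norm of $L^2(\nu_\theta)$, and $\mathbb E_\theta$ for expectation over $O=(s,a,s')\sim\nu_\theta\otimes\pi_\theta\otimes P$.

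**Policy Gradient and Visitation Score.** Run $\pi_\theta$ from $\eta$, and let $N$ be independent of the trajectory with $\mathbb P(N=n)=(1-\gamma)\gamma^n$. Then $s_N\sim\nu_\theta$. Define

$$\chi_\theta(s)=\mathbb E\Big[\sum_{t<N}\psi_\theta(s_t,a_t)\,\Big|\,s_N=s\Big].$$

Differentiating the trajectory likelihood and using the Markov property gives, for every bounded $U$,

$$\nabla\,\mathbb E_\theta[U(O)]=\mathbb E_\theta\big[U(O)\big(\chi_\theta(s)+\psi_\theta(s,a)\big)\big].\tag{2}$$

Thus $\chi_\theta$ is the visitation score $\nabla\log\nu_\theta$. With $U=r$, the left side is $(1-\gamma)\nabla J(\theta)$.

## 3. Actor-Critic Methods

Let $\mathcal H$ be a separable Hilbert space and $\phi:\mathcal S\to\mathcal H$ a feature map with $\|\phi\|\le1$. The critic is $\widehat V_\omega(s)=\langle\omega,\phi(s)\rangle$. This covers finite feature vectors and bounded kernels. The TD error is

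$$\delta(O,\omega)=r(s,a)+\gamma\widehat V_\omega(s')-\widehat V_\omega(s).$$

**Algorithm 1** (single-sample single-timescale actor-critic). Choose $\theta_0$, set $\omega_0=0$ and draw $s_0\sim\eta$. For $t=0,1,\dots$:

1. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_t'\sim P(\cdot|s_t,a_t)$. Set $O_t=(s_t,a_t,s'_t)$ and $\delta_t=\delta(O_t,\omega_t)$.
2. Set $\omega_{t+1}=\mathrm{proj}_{\bar\omega}\big(\omega_t+\beta_t\delta_t\phi(s_t)\big)$, projecting onto the ball of radius $\bar\omega$.
3. Set $\theta_{t+1}=\theta_t+c\beta_t\delta_t\psi_{\theta_t}(s_t,a_t)$.
4. With probability $\gamma$, set $s_{t+1}=s'_t$. Otherwise draw $s_{t+1}\sim\eta$.

This differs from the algorithm of Chen & Zhao (2025) in two respects. First, the critic shares the actor's restarted chain. Second, the TD error is evaluated before the reset, as in Shen et al. (2023). The pseudocode of Chen and Zhao uses the state after the reset, but their analysis, in their Eq. (20), draws the successor from $P$ as we do.

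The mean updates are

$$\bar f(\omega,\theta)=\mathbb E_\theta[\delta\,\phi(s)]=b_\theta-A_\theta\omega,\qquad\bar h(\omega,\theta)=\mathbb E_\theta[\delta\,\psi_\theta(s,a)],\tag{3}$$

where $b_\theta=\mathbb E_\theta[r\phi(s)]$ and $A_\theta\omega=\mathbb E_\theta[(\widehat V_\omega(s)-\gamma\widehat V_\omega(s'))\phi(s)]$. We measure how well the features represent the visitation score by

$$\epsilon_{\rm vis}(L)=\sup_\theta\ \sup_{\|e\|=1}\ \inf_{\|u\|\le L}\ \|e^\top\chi_\theta-\widehat V_u\|_\theta.\tag{4}$$

**Proposition 3.1.** *For all $\omega$, $\theta$ and $L\ge0$,*

$$(1-\gamma)\nabla J(\theta)=\bar h(\omega,\theta)+\mathbb E_\theta[\delta(O,\omega)\chi_\theta(s)],\tag{5}$$

$$\|\bar h(\omega,\theta)-(1-\gamma)\nabla J(\theta)\|\le L\|\bar f(\omega,\theta)\|+2\epsilon_{\rm vis}(L)\|\widehat V_\omega-V_\theta\|_\theta.\tag{6}$$

When $\epsilon_{\rm vis}(L)=0$, the actor's bias is bounded by the critic's mean velocity. Errors that the critic corrects slowly then have little effect on the actor.

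## 4. Assumptions

**Assumption 4.1** (Regular policy). For all $\theta,\theta',s,a$, we have $\|\psi_\theta(s,a)\|\le B$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le L_l\|\theta-\theta'\|$.

**Assumption 4.2** (Regular critic target). A map $\omega^*:\mathbb R^{d_\theta}\to\mathcal H$ is given that is $L_c$-Lipschitz and satisfies $\|\omega^*(\theta)\|\le R$.

The target is used only in the analysis. Its quality is measured by

$$\epsilon_{\rm app}=\sup_\theta\|\widehat V_{\omega^*(\theta)}-V_\theta\|_\theta,\qquad\epsilon_{\rm res}=\sup_\theta\|\bar f(\omega^*(\theta),\theta)\|.$$

We always have $\epsilon_{\rm res}\le2\epsilon_{\rm app}$ (Appendix E). Earlier work takes $\omega^*$ to be the TD fixed point, for which $\epsilon_{\rm res}=0$, and derives its regularity from the eigenvalue bound.

**Assumption 4.3** (Bounded visitation score). For every $\theta$, $\|\chi_\theta\|\le B_\nu$ holds $\nu_\theta$-almost everywhere.

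If $\epsilon_{\rm vis}(L)=0$, this holds with $B_\nu=L$, because $|\widehat V_u|\le\|u\|$. The next result shows that no algebraic structure of the MDP is needed.

**Proposition 4.4** (Smooth MDPs). *Let $\mathcal S$ be a cube or torus of dimension $d_s$, let the actions have a common finite reference measure, and let $k>d_s/2$ be an integer. In addition to Assumption 4.1, suppose that:*

*(a) $\eta$ has a positive $C^k$ density;*

*(b) $P$ has a density $P(s'|s,a)$ that is bounded in $C^k$ as a function of $s$, and also as a function of $s'$;*

*(c) $r(\cdot,a)$, $\pi_\theta(a|\cdot)$ and $\nabla\pi_\theta(a|\cdot)$ are bounded in $C^k$.*

*All bounds are uniform in the remaining variables. Let $\mathcal H$ be the Sobolev space $H^k(\mathcal S)$, with any equivalent Hilbert norm whose kernel feature map satisfies $\|\phi\|\le1$. Then Assumptions 4.2 and 4.3 hold with $\epsilon_{\rm app}=\epsilon_{\rm res}=0$, and $\epsilon_{\rm vis}(L)=0$ for some finite $L$.*

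For example, this covers arbitrary smooth nonlinear dynamics on a torus with additive Gaussian noise and a Matérn critic. The policy may be a truncated Gaussian whose mean is a smooth neural network. Since (c) is uniform in $\theta$, its weights should be kept bounded, for instance by writing them as multiples of $\tanh\theta_i$.

## 5. Main Results

Let $\Delta_t=\omega_t-\omega^*(\theta_t)$ and

$$\mathcal E(L)=L\epsilon_{\rm res}+\epsilon_{\rm app}\,\epsilon_{\rm vis}(L)+\epsilon_{\rm vis}(L)^2/L.$$

**Theorem 5.1.** *There is $\tau\in(0,1)$, depending only on $\gamma$, with the following property. Suppose that Assumptions 4.1–4.3 hold, that $\bar\omega\ge R/\tau$, and that $\tau\ge\beta_0\ge\beta_1\ge\dots>0$ are deterministic. There are $c_0,C>0$, depending only on $(\gamma,\bar r,B,L_l,B_\nu,L_c,\bar\omega)$, such that for all $L\ge1$, $0<c\le c_0/L$ and $T\ge1$,*

$$\frac{\sum_{t<T}\beta_t\,\mathbb E\big[\|\nabla J(\theta_t)\|^2+\|\widehat V_{\Delta_t}\|_{\theta_t}^4\big]}{\sum_{t<T}\beta_t}\le C\,\frac{c^{-1}+L^2\big(1+\sum_{t<T}\beta_t^2\big)}{\sum_{t<T}\beta_t}+C\,\mathcal E(L)^2.\tag{7}$$

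When $\omega^*$ is the TD fixed point, $\epsilon_{\rm app}$ enters only through its product with $\epsilon_{\rm vis}$. A critic that represents the visitation score therefore gives exact stationarity even if it represents the value function poorly.

**Corollary 5.2.** *Suppose that Assumptions 4.1 and 4.2 hold with $\epsilon_{\rm app}=0$, and that $\epsilon_{\rm vis}(L)=0$ for some $L\ge1$. This includes every MDP of Proposition 4.4. Fix $\bar\omega\ge R/\tau$ and $0<c\le c_0/L$.*

*(a) If $\beta_t=T^{-1/2}\le\tau$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2=\mathcal O(T^{-1/2}),\qquad\frac1T\sum_{t<T}\mathbb E\|\widehat V_{\omega_t}-V_{\theta_t}\|_{\theta_t}^4=\mathcal O(T^{-1/2}).$$

*(b) If the steps are as in Theorem 5.1, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$, then $\nabla J(\theta_t)\to0$ and $\|\widehat V_{\omega_t}-V_{\theta_t}\|_{\theta_t}\to0$ almost surely.*

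*(c) Let $\Pi$ be an orthogonal projection with $\sup_s\|\phi(s)-\Pi\phi(s)\|\le\varepsilon\le1$. With features $\Pi\phi$ and the same $c$, the gradient bound in (a) becomes $\mathcal O(T^{-1/2}+\varepsilon^2)$, with constants independent of $\Pi$.*

The sample complexity in (a) is $\mathcal O(\epsilon^{-2})$ in every state dimension. In Proposition 4.4, $\phi(\mathcal S)$ is compact, so finite-rank projections as in (c) exist for every $\varepsilon$. One ratio thus serves finite critics of every resolution.

We next show that the visitation score has to appear.

**Theorem 5.3.** *Fix $\gamma\in(0,1)$ and $q>0$. There are a countable MDP, a policy class with $d_\theta=4$, and a feature map satisfying Assumptions 4.1–4.3 with $\epsilon_{\rm app}=0$ and $\epsilon_{\rm vis}(L)=\mathcal O(L^{-q})$, such that the following holds. For every $c>0$, every $\theta_0$ and every $\bar\omega\ge6$, Algorithm 1 with $\beta_t=T^{-1/2}$ satisfies*

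$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2>0.$$

*For $c\le1/2$, the left side is at least $c^{2+4q}/\big(C_{\gamma,q}\log^{4+4q}(1/c)\big)$.*

Under the same hypotheses, Theorem 5.1 with $L=c_0/c$ gives a floor of $\mathcal O(c^{2+4q})$. The exponent is therefore sharp. In particular, no polynomial rate of approximation of the visitation score can substitute for its membership in the critic space.

### 5.1. Proof Sketch

Earlier proofs use a contraction of $\|\Delta_t\|^2$, which is unavailable here. We track the TD residual $A_{\theta_t}\Delta_t$ instead.

**Step 1: An implicit bound for the critic residual.** The critic error behaves like a solution of $\dot\Delta+A_\theta\Delta=u$, where $u$ collects noise and target drift. For a fixed policy, the map $u\mapsto A\Delta$ has Fourier multiplier $A(i\xi+A)^{-1}$. This is bounded in terms of $\gamma$ alone, however small the eigenvalues are. Lemma B.2 extends the bound to a moving policy, at a cost of order $\int\|\dot\theta\|^2$.

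**Step 2: An implicit bound for the actor error.** By (6), the actor's bias is at most a multiple of $L\|A_\theta\Delta\|+\mathcal E(L)$. Smoothness of $J$ then bounds the accumulated squared gradient by the accumulated squared residual.

**Step 3: Closing the loop.** The actor's speed carries a factor $c$, so the two bounds compose with gain $\mathcal O(c^2L^2)$. This is below one when $c\le c_0/L$. The argument is pathwise, and the noise enters only through its partial sums over blocks.

For Theorem 5.3, the value function depends on an angle, and a critic that lags behind this angle pushes it forward. At every ratio, some group of features is slow enough to keep the angle turning.

## 6. Conclusion

Single-timescale actor-critic converges exactly in smooth continuous MDPs, although its TD operator has no spectral gap. What permits a fixed ratio is that the critic space contains the visitation score, and without this property every ratio can fail. Like the analysis of Chen & Zhao (2025), ours concerns stationarity and uses resets, a critic projection and a sufficiently small constant ratio. Removing the projection and allowing learned features remain open.

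## References

- Auscher, P. and Egert, M. (2016). On non-autonomous maximal regularity for elliptic operators in divergence form. arXiv:1602.08306.
- Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Berthier, E., Kobeissi, Z. and Bach, F. (2022). A non-asymptotic analysis of non-parametric temporal-difference learning. arXiv:2205.11831.
- Bhandari, J., Russo, D. and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Chen, T., Sun, Y. and Yin, W. (2021). Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*.
- Chen, X. and Zhao, L. (2025). On the convergence of continuous single-timescale actor-critic. *ICML*.
- Dier, D. and Zacher, R. (2017). Non-autonomous maximal regularity in Hilbert spaces. *J. Evol. Equ.*; arXiv:1601.05213.
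- Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- Kaplan, S. (1966). Abstract boundary value problems for linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*.
- Konda, V. and Tsitsiklis, J. (2003). On actor-critic algorithms. *SIAM J. Control Optim.*
- Kumar, N. et al. (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.
- Morimura, T. et al. (2010). Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation*.
- Olshevsky, A. and Gharesifard, B. (2023). A small gain analysis of single timescale actor critic. *SIAM J. Control Optim.*
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Shen, H., Zhang, K., Hong, M. and Chen, T. (2023). Towards understanding asynchronous advantage actor-critic: Convergence and linear speedup. arXiv:2012.15511.
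- Sutton, R., McAllester, D., Singh, S. and Mansour, Y. (1999). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- Tian, H., Olshevsky, A. and Paschalidis, I. (2023). Convergence of actor-critic with multi-layer neural networks. *NeurIPS*.
- Wang, Y., Wang, Y., Zhou, Y. and Zou, S. (2024). Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. arXiv:2406.01762.
- Wen, J., Kumar, S., Gummadi, R. and Schuurmans, D. (2021). Characterizing the gap between actor-critic and policy gradient. arXiv:2106.06932.
- Xu, T., Yang, Z., Wang, Z. and Liang, Y. (2021). Doubly robust off-policy actor-critic: Convergence and optimality. arXiv:2102.11866.
- Zorba, D., Šiška, D. and Szpruch, L. (2026). Mirror descent actor-critic methods for entropy regularised MDPs in general spaces: Stability and convergence. arXiv:2602.10838.

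# Supplementary Material

## A. Notation

Put $\kappa=1-\sqrt\gamma$, $K=B+B_\nu$, $G(\theta)=(1-\gamma)\nabla J(\theta)$, $X_t=(\omega_t,\theta_t)$ and $F_t=A_{\theta_t}\Delta_t$. For $g,g'\in L^2(\nu_\theta)$, define

$$\mathfrak a_\theta(g,g')=\mathbb E_\theta\big[(g(s)-\gamma g(s'))\,g'(s)\big],$$

so that $\langle A_\theta\omega,u\rangle=\mathfrak a_\theta(\widehat V_\omega,\widehat V_u)$. The constant $C$ may change from line to line and depends only on the parameters listed in Theorem 5.1.

## B. Preliminary Lemmas

**Lemma B.1.** *Under Assumptions 4.1 and 4.3:*

*(a) $\mathfrak a_\theta(g,g)\ge\kappa\|g\|_\theta^2$ and $|\mathfrak a_\theta(g,g')|\le2\|g\|_\theta\|g'\|_\theta$.*

*(b) If $x=K\|\theta-\theta'\|$, then $\nu_{\theta'}\le e^x\nu_\theta$ and $|\mathfrak a_{\theta'}(g,g')-\mathfrak a_\theta(g,g')|\le2(e^x-1)\|g\|_\theta\|g'\|_\theta$.*

*(c) $\|A_\theta\|\le2$, and $A_\theta$ is $2K$-Lipschitz in $\theta$. Moreover, $\|G\|\le C$, and $G$ is $L_g$-Lipschitz with $L_g\le C$.*

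Since $\|\Delta_t\|\le2\bar\omega$, part (a) gives

$$\kappa\|\widehat V_{\Delta_t}\|_{\theta_t}^2\le\langle F_t,\Delta_t\rangle\le2\bar\omega\|F_t\|.\tag{8}$$

**Lemma B.2** (Maximal regularity). *Under Assumptions 4.1 and 4.3, let $\theta:[0,S]\to\mathbb R^{d_\theta}$ and $\Delta:[0,S]\to\mathcal H$ be Lipschitz paths with $\|\Delta\|\le D$, and let $u=\dot\Delta+A_\theta\Delta$. There is $C_\gamma\ge1$, depending only on $\gamma$, such that*

$$\int_0^S\|A_\theta\Delta\|^2\le C_\gamma\Big(D^2+\int_0^S\|u\|^2+D^2K^2\int_0^S\|\dot\theta\|^2\Big).$$

## C. Markovian Noise

**Lemma C.1.** *Let $\Psi(X,O)$ take values in a separable Hilbert space. Suppose it is uniformly bounded and uniformly Lipschitz in $X=(\omega,\theta)$ on $\{\|\omega\|\le\bar\omega\}$. Put $\xi_t=\Psi(X_t,O_t)-\mathbb E_{\theta_t}\Psi(X_t,O)$. For nonincreasing steps and deterministic $t'<t''$ with $\sigma^2=\sum_{t'\le t<t''}\beta_t^2\le1$,*

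$$\mathbb P\Big(\max_{t'\le j\le t''}\Big\|\sum_{t'\le t<j}\beta_t\xi_t\Big\|\ge C'(1+x)\sigma\Big)\le2e^{-x^2}\qquad(x\ge0).$$

*Here $C'$ depends only on the bounds for $\Psi$ and on $\gamma,\bar r,B,\bar\omega,\max(1,c)$.*

## D. Proof of Main Theorems

Set $\tau=1/(100\sqrt{C_\gamma})$. In D.1–D.3 we assume $c\le\min\{1,1/(16L_g)\}$.

Let $t_0=0$, and let $t_{k+1}$ be the first index for which $\tau_k=\sum_{t_k\le t<t_{k+1}}\beta_t\ge\tau$. Then $\tau\le\tau_k\le2\tau$. Let $n$ be the number of blocks completed by time $T$. In D.1–D.3, sums over $k$ run over $0\le k<n$.

Let $\xi_t$ be the noise associated with $\Psi=\big(\delta\phi(s),\ \delta\psi_\theta(s,a),\ \delta\widehat V_\omega(s)\big)$. For block $k$, define the residual, the gradient, the actor's movement and the noise by

$$\mathsf F_k=\max_{t_k\le t<t_{k+1}}\|F_t\|,\qquad\mathsf G_k=\|G(\theta_{t_k})\|,\qquad\mathsf M_k=\max_{t_k\le t\le t_{k+1}}\|\theta_t-\theta_{t_k}\|,$$

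$$\mathsf N_k=\sum_{t_k\le t<t_{k+1}}\beta_t^2+\max_{t_k\le j\le t_{k+1}}\Big\|\sum_{t_k\le t<j}\beta_t\xi_t\Big\|.$$

Integrating the tail in Lemma C.1 gives

$$\sum_k\mathbb E\,\mathsf N_k^2\le C\sum_{t<T}\beta_t^2.\tag{9}$$

### D.1. An implicit bound for the critic residual

**Theorem D.1.** *With $\mathsf E_k=\mathsf M_k+\mathsf N_k+\epsilon_{\rm res}$, every sample path satisfies*

$$\sum_k\mathsf F_k^2\le C\Big(1+\sum_k\mathsf E_k^2\Big).$$

*Proof.* We first bound the effect of the projection. Write $\omega_{t+1}=\omega_t+\beta_t\delta_t\phi(s_t)-p_t$. If $p_t\ne0$, then $\|\omega_{t+1}\|=\bar\omega$ and $p_t$ is a positive multiple of $\omega_{t+1}$. Hence

$$\|\omega_{t+1}\|^2+2\bar\omega\|p_t\|\le\|\omega_t\|^2+2\beta_t\delta_t\widehat V_{\omega_t}(s_t)+C\beta_t^2.$$

Up to the third component of $\xi_t$, the term $\delta_t\widehat V_{\omega_t}(s_t)$ equals $\langle\omega_t,\bar f(X_t)\rangle$. Since $\|\bar f(X_t)+F_t\|\le\epsilon_{\rm res}$ and $\langle\Delta_t,F_t\rangle\ge0$,

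$$\langle\omega_t,\bar f(X_t)\rangle\le R\|F_t\|+\bar\omega\epsilon_{\rm res}.$$

Sum from $t_k$ to the last time in the block at which $p_t\neq0$, if there is one. The final critic norm is $\bar\omega\ge\|\omega_{t_k}\|$, so the squared norms can be discarded. Using $R/\bar\omega\le\tau$, we obtain

$$\sum_{t_k\le t<t_{k+1}}\|p_t\|\le\tau\tau_k\mathsf F_k+C\mathsf E_k.$$

The target moves by at most $L_c\mathsf M_k$ from its value at $t_k$. Thus, for $t_k\le j\le t_{k+1}$,

$$\Big\|\Delta_j-\Delta_{t_k}+\sum_{t_k\le t<j}\beta_tF_t\Big\|\le\tau\tau_k\mathsf F_k+C\mathsf E_k.\tag{10}$$

In particular, $\|\Delta_j-\Delta_{t_k}\|\le4\tau\mathsf F_k+C\mathsf E_k$.

Interpolate the points $(\theta_{t_k},\Delta_{t_k})$ linearly, giving the $k$-th segment duration $\tau_k$. Call the resulting paths $\tilde\theta,\tilde\Delta$, and put $\tilde F=A_{\tilde\theta}\tilde\Delta$. By Lemma B.1(c), at every point of segment $k$ and for every $t$ in block $k$,

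$$\|\tilde F-F_t\|\le16\tau\mathsf F_k+C\mathsf E_k.$$

Since $16\tau\le1/2$, this gives $\mathsf F_k\le2\|\tilde F\|+C\mathsf E_k$ on the segment. Together with (10) at $j=t_{k+1}$, it also gives

$$\|\dot{\tilde\Delta}+\tilde F\|\le17\tau\mathsf F_k+C\mathsf E_k.$$

Finally, $\|\dot{\tilde\theta}\|\le\mathsf M_k/\tau$. Lemma B.2 with $D=2\bar\omega$ now yields

$$\sum_k\tau_k\mathsf F_k^2\le8\int\|\tilde F\|^2+C\sum_k\mathsf E_k^2\le16C_\gamma(17\tau)^2\sum_k\tau_k\mathsf F_k^2+C\Big(1+\sum_k\mathsf E_k^2\Big).$$

The coefficient $16C_\gamma(17\tau)^2$ is less than $1/2$, so the first term can be absorbed. ∎

### D.2. An implicit bound for the actor error

By (6), (8) and Young's inequality,

$$\begin{aligned}\|\bar h(X_t)-G(\theta_t)\|&\le L(\|F_t\|+\epsilon_{\rm res})+2\epsilon_{\rm vis}(L)\Big(\epsilon_{\rm app}+\sqrt{2\bar\omega\|F_t\|/\kappa}\Big)\\&\le2L\|F_t\|+C_1\mathcal E(L),\end{aligned}$$

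where $C_1=2+2\bar\omega/\kappa$. Put $\mathsf Q_k=2L\mathsf F_k+C_1\mathcal E(L)+\mathsf N_k/\tau$.

**Theorem D.2.** *Every sample path satisfies*

$$\mathsf M_k\le2c\tau_k(\mathsf G_k+\mathsf Q_k),\qquad\sum_k\mathsf G_k^2\le\frac Cc+12\sum_k\mathsf Q_k^2.$$

*Proof.* For $t_k\le j\le t_{k+1}$, the actor update gives

$$\Big\|\theta_j-\theta_{t_k}-c\sum_{t_k\le t<j}\beta_tG(\theta_{t_k})\Big\|\le c\tau_k(L_g\mathsf M_k+\mathsf Q_k).$$

Hence $\mathsf M_k\le c\tau_k(\mathsf G_k+L_g\mathsf M_k+\mathsf Q_k)$. As $cL_g\le1/16$ and $\tau_k\le1$, this proves the first claim and shows that $L_g\mathsf M_k\le(\mathsf G_k+\mathsf Q_k)/8$. By smoothness,

$$\begin{aligned}(1-\gamma)\big(J(\theta_{t_{k+1}})-J(\theta_{t_k})\big)&\ge c\tau_k\big(\mathsf G_k^2-\mathsf G_k(L_g\mathsf M_k+\mathsf Q_k)\big)-\tfrac12L_g\mathsf M_k^2\\&\ge c\tau_k\big(\tfrac34\mathsf G_k^2-\tfrac{11}8\mathsf G_k\mathsf Q_k-\tfrac18\mathsf Q_k^2\big)\\&\ge c\tau_k\big(\tfrac12\mathsf G_k^2-3\mathsf Q_k^2\big).\end{aligned}$$

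Sum over $k$ and use $(1-\gamma)|J|\le\bar r$. ∎

### D.3. Closing the loop

**Proof of Theorem 5.1.** Theorem D.2 gives $\sum_k\mathsf M_k^2\le Cc+Cc^2\sum_k\mathsf Q_k^2$. Insert this into Theorem D.1. Since $L\ge1$, $c\le1$ and $L\epsilon_{\rm res}\le\mathcal E(L)$,

$$\sum_k\mathsf Q_k^2\le CL^2\Big(1+\sum_k\mathsf N_k^2\Big)+Cn\,\mathcal E(L)^2+Cc^2L^2\sum_k\mathsf Q_k^2.$$

Choose $c_0\le\min\{1,1/(16L_g)\}$ with $Cc_0^2\le1/2$ and absorb the last term. Theorem D.2 and (9) then give

$$\mathbb E\sum_k(\mathsf G_k^2+\mathsf Q_k^2)\le C\Big(c^{-1}+L^2+L^2\sum_{t<T}\beta_t^2+n\,\mathcal E(L)^2\Big).\tag{11}$$

For $t$ in block $k$, the bound on $\mathsf M_k$ and (8) imply

$$\|\nabla J(\theta_t)\|^2+\|\widehat V_{\Delta_t}\|_{\theta_t}^4\le C(\mathsf G_k^2+\mathsf Q_k^2).\tag{12}$$

The steps after the last complete block have total size less than $\tau$, so they contribute at most $C$ to the numerator of (7). Since $n\tau\le\sum_{t<T}\beta_t$, (7) follows. ∎

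**Proof of Corollary 5.2.** Here $\mathcal E(L)=0$, so (a) is immediate. For (b), let $T\to\infty$ in (11). The series on the left is almost surely finite, so its terms tend to zero, and (12) applies. For (c), use the target $\Pi\omega^*$. The constants in the assumptions are unchanged, while $\epsilon_{\rm app}\le R\varepsilon$, $\epsilon_{\rm res}\le2R\varepsilon$ and $\epsilon_{\rm vis}(L)\le L\varepsilon$. Hence $\mathcal E(L)=\mathcal O(\varepsilon)$. ∎

### D.4. Failure at every ratio

We prove Theorem 5.3 in five steps. New symbols are local to this subsection.

**Step 1: The instance.** Let $\varepsilon\le1/10$ be a sufficiently small absolute constant. For $k\ge1$, let $m_k$ be proportional to $(k\varepsilon^{-2k})^{-2q}$ with $\sum_km_k=1$, and set

$$\sigma_k=2\varepsilon^{2k+1}/k,\qquad\lambda_k=m_k\sigma_k^2,\qquad w_k=2\varepsilon m_k\sigma_k/k.$$

Then $w_k/\lambda_k=\varepsilon^{-2k}$ and $w_{k+1}\le\varepsilon^2w_k$.

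The states are a start state $o$, an absorbing state $\dagger$ with zero reward, and the pairs $(k,\zeta)$ with $\zeta\in\{\pm1,\pm i\}$. We call $k$ the level. The parameter is $\theta=(x_0,y_0,x_1,y_1)$. In a formula for level $k$, the pair $(x,y)$ stands for $(x_j,y_j)$ with $j=k\bmod2$.

- At $o$, the action consists of the next state and an independent sign. The next state is $(k,\zeta)$ with probability $m_k\varrho_{k\zeta}/4$, where
$$\varrho_{k\zeta}=1+\varepsilon\operatorname{Re}\big[(i-\varepsilon\sin y)e^{ix}\bar\zeta\big].$$
The sign is paid as the reward and has mean $\frac{\gamma\varepsilon}4\big(\cos y_0+\cos y_1+\sum_kw_k\sin y\big)$.
- At $(k,\zeta)$, the action is a sign with mean $\frac12\operatorname{Re}[e^{ix}\bar\zeta]$. The reward is $2\sigma_k/k$ times this sign, and the next state is $\dagger$.

Using $\sum_\zeta\operatorname{Re}[\alpha\bar\zeta]\operatorname{Re}[\alpha'\bar\zeta]=2\operatorname{Re}[\alpha\overline{\alpha'}]$, we find

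$$V_\theta(k,\zeta)=\frac{\sigma_k}k\operatorname{Re}[e^{ix}\bar\zeta],\qquad J(\theta)=\frac{\gamma\varepsilon}4(\cos y_0+\cos y_1).$$

For orthonormal vectors $e_o,e_{k\zeta}$, take $\phi(o)=e_o$, $\phi(k,\zeta)=\sigma_ke_{k\zeta}$ and $\phi(\dagger)=0$. The target with coordinates $\omega_o^*=J(\theta)$ and $\omega^*_{k\zeta}=\operatorname{Re}[e^{ix}\bar\zeta]/k$ is bounded, Lipschitz and exact. The logarithms of the action probabilities have bounded first and second derivatives. So Assumptions 4.1 and 4.2 hold with $\epsilon_{\rm app}=0$.

We have $\nu_\theta(k,\zeta)=\gamma(1-\gamma)m_k\varrho_{k\zeta}/4$, and the masses of $o$ and $\dagger$ do not depend on $\theta$. Thus $\chi_\theta$ vanishes at $o$ and $\dagger$, and $\|\chi_\theta(k,\zeta)\|=\|\nabla\log\varrho_{k\zeta}\|\le2\varepsilon$. This gives Assumption 4.3.

For a unit vector $e$, matching $e^\top\chi_\theta$ on the levels $k\le n$ requires norm at most $L_n=3n\varepsilon^{-2n}$. The remaining squared error is at most $\sum_{k>n}m_k\le C_qL_{n+1}^{-2q}$. Hence $\epsilon_{\rm vis}(L)=\mathcal O(L^{-q})$.

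**Step 2: The mean dynamics.** Put $Z_{k\zeta}=k\omega_{k\zeta}$. A visit to $(k,\zeta)$ replaces $Z_{k\zeta}$ by a convex combination of itself and $\pm2$. So $|Z_{k\zeta}|\le2$, and similarly $|\omega_o|\le2$. Therefore $\|\omega_t\|^2\le4+16\pi^2/6<36$, and the projection never acts.

Define

$$D_{k\zeta}=\operatorname{Re}[e^{ix}\bar\zeta]-Z_{k\zeta},\qquad z_k=\tfrac12\sum_\zeta\zeta Z_{k\zeta},\qquad d_k=1-e^{ix}\bar z_k.$$

Note that $\frac12\sum_\zeta\zeta D_{k\zeta}=e^{ix}-z_k$, which has modulus $|d_k|$. Give each iteration duration $\gamma(1-\gamma)T^{-1/2}/4$. By (3) and (5), the mean dynamics for either parity are

$$\begin{aligned}\dot Z_{k\zeta}&=\lambda_k\varrho_{k\zeta}D_{k\zeta},\\\dot x&=c\sum_kw_k\operatorname{Re}[(1+i\varepsilon\sin y)d_k],\\\dot y&=c\varepsilon(\Phi\cos y-\sin y),\qquad\Phi=\sum_kw_k\operatorname{Re}d_k,\end{aligned}\tag{13}$$

where the sums run over levels of that parity.

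Let $X(\cdot)$ and $W(\cdot)$ interpolate the iterates and their accumulated noise linearly, with $W=0$ at negative times. Apply Lemma C.1 with deviation parameter $\log T$ to at most $T$ windows of $\mathcal O(\sqrt T)$ iterations. With probability tending to one, $W$ varies by $\mathcal O(T^{-1/4}\log T)$ on every unit interval.

On this event, consider the path $X(t)-W(t)+\int_{t-1}^tW$. It starts at $X(0)$ and stays within $o(1)$ of $X$. Since the mean field is Lipschitz, it solves (13) up to additive errors $o(1)$. Here $o(1)$ is uniform in time as $T\to\infty$, with $c$ and the level fixed. We work with this path from now on. It satisfies $|Z_{k\zeta}|\le2+k\,o(1)$ and $|d_k|\le5+k\,o(1)$, uniformly in $k$.

**Step 3: One level dominates.** Let $k_*$ be the least $k\ge1$ with $c\varepsilon^{-2k}\ge1/\varepsilon$, and consider only the parity of $k_*$. Its lower levels satisfy $k\le k_*-2$, so

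$$\sum_{k<k_*}cw_k/\lambda_k\le2\varepsilon.\tag{14}$$

Write $w_*=w_{k_*}$ and $z=z_{k_*}$. Rescale time so that the right sides of (13) are divided by $cw_*$. Put

$$\ell_k=\frac{\lambda_k}{cw_*},\qquad\ell=\ell_{k_*}\le\varepsilon,\qquad\rho=\varepsilon+\sum_{k\ne k_*}\frac{w_k}{w_*}|d_k|.$$

In the rest of this step and in Step 4, $\mathcal O(\cdot)$ hides absolute constants. For large $T$,

$$\dot x=1-\operatorname{Re}[e^{ix}\bar z]+\mathcal O(\rho),\qquad\dot z=\ell\big(e^{ix}-z+\mathcal O(\varepsilon)\big).\tag{15}$$

The levels $k>k_*$ contribute $\mathcal O(\varepsilon)$ to $\rho$. For $k<k_*$, almost everywhere,

$$\tfrac{d}{dt}|D_{k\zeta}|\le|\dot x|-\tfrac12\ell_k|D_{k\zeta}|+o(1).$$

On any interval $I$ of length at most one, this gives $\ell_k\int_I|d_k|=\mathcal O(1+\int_I|\dot x|)$. Since $w_k/(w_*\ell_k)=cw_k/\lambda_k$, (14) and (15) imply $\int_I\rho=\mathcal O(\varepsilon)(1+\int_I\rho)$. For small $\varepsilon$, therefore,

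$$\int_I\rho=\mathcal O(\varepsilon).\tag{16}$$

**Step 4: The critic never catches up.** By (15),

$$\tfrac d{dt}\big(ie^{ix}\big)=-e^{ix}+\tfrac12z+\tfrac12e^{2ix}\bar z+\mathcal O(\rho),$$

$$\tfrac d{dt}\big(\tfrac i4e^{2ix}\bar z\big)=-\tfrac12e^{2ix}\bar z+\mathcal O(|z|^2+\rho).$$

Hence $\tilde z=z+\ell\big(ie^{ix}+\frac i4e^{2ix}\bar z\big)$ satisfies $|\tilde z-z|=\mathcal O(\varepsilon)$ and

$$\dot{\tilde z}=\ell\big(-\tfrac12\tilde z+\mathcal O(|z|^2+\rho)\big).$$

Variation of constants, (16) and $z(0)=0$ give

$$|z(t)|\le C_*\Big(\varepsilon+\sup_{t'\le t}|z(t')|^2\Big)$$

for an absolute constant $C_*$. Take $\varepsilon$ with $4C_*^2\varepsilon<1$. By continuity, $|z|$ never reaches $2C_*\varepsilon$. Thus $\Phi=w_*(1+\mathcal O(\rho))$. By (16), its time average is at least $w_*/2$ for small $\varepsilon$.

**Step 5: The gradient stays large.** In the time unit of (13),

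$$\tfrac d{dt}\sin y=c\varepsilon\big(\Phi-\sin y\cos y-\Phi\sin^2y\big)+o(1),$$

and $|\Phi|\le1$. The horizon tends to infinity, so the time average of $|\sin y|$ is at least $w_*/4-o(1)$. The same holds for the actual iterates, on the event of Step 2. Since $\|\nabla J\|\ge\gamma\varepsilon|\sin y|/4$, Jensen's inequality gives

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\ge(\gamma\varepsilon w_*/16)^2>0.$$

For $c\le1/2$, the choice of $k_*$ gives $\varepsilon^{2k_*}\ge\varepsilon^3c$ and $k_*=\mathcal O(\log(1/c))$. As $w_k$ is proportional to $k^{-2-2q}\varepsilon^{2k(1+2q)}$, the quantitative bound follows. ∎

## E. Proof of Propositions

**Proof of Proposition 3.1.** By (1),

$$\mathbb E_\theta[\delta(O,\omega)]=(1-\gamma)\Big(J(\theta)-\int\widehat V_\omega\,d\eta\Big).$$

Differentiating with (2) proves (5). The Bellman equation gives $\mathbb E_\theta[\delta\,g(s)]=\mathfrak a_\theta(V_\theta-\widehat V_\omega,g)$ for $g\in L^2(\nu_\theta)$. So, for $\|e\|=1$ and $\|u\|\le L$,

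$$\mathbb E_\theta[\delta\,e^\top\chi_\theta]=\langle\bar f(\omega,\theta),u\rangle+\mathfrak a_\theta\big(V_\theta-\widehat V_\omega,\ e^\top\chi_\theta-\widehat V_u\big).$$

Lemma B.1(a), whose proof uses only (1), now gives (6). Taking $\omega=\omega^*(\theta)$ and $g=\widehat V_u$ with $\|u\|\le1$ also shows that $\epsilon_{\rm res}\le2\epsilon_{\rm app}$. ∎

**Proof of Proposition 4.4.** Differentiating the trajectory likelihood gives $\|\nabla V_\theta(s)\|\le\bar rB/(1-\gamma)^2$. Thus $\theta\mapsto V_\theta$ is bounded and Lipschitz in the supremum norm. By (b) and (c), the identity

$$V_\theta(s)=\int\pi_\theta(a|s)\Big(r(s,a)+\gamma\int P(s'|s,a)V_\theta(s')\,ds'\Big)da$$

shows that it is also bounded and Lipschitz in $C^k$. Since $C^k$ embeds continuously in $H^k$, we may take $\omega^*(\theta)=V_\theta$.

By (1), $\nu_\theta$ has the density

$$\nu_\theta(x)=(1-\gamma)\eta(x)+\gamma\,\mathbb E_\theta[P(x|s,a)].$$

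It is bounded in $C^k$ and bounded away from zero, uniformly in $\theta$. Integrate a bounded test function against (1) and differentiate both sides with (2). This gives, for almost every $x$,

$$\chi_\theta(x)=\frac{\gamma\,\mathbb E_\theta\big[P(x|s,a)\big(\chi_\theta(s)+\psi_\theta(s,a)\big)\big]}{\nu_\theta(x)}.$$

Since $\mathbb E_\theta\|\chi_\theta+\psi_\theta\|\le B\,\mathbb E[N+1]=B/(1-\gamma)$, the numerator is bounded in $C^k$. Hence $e^\top\chi_\theta$ is bounded in $H^k$, uniformly over $\theta$ and unit vectors $e$. ∎

## F. Proof of Preliminary Lemmas

**Proof of Lemma B.1.** By (1), $\gamma\nu_\theta P_\theta\le\nu_\theta$, so $\mathbb E_\theta[\gamma^2g(s')^2]\le\gamma\|g\|_\theta^2$. The Cauchy–Schwarz inequality gives (a), and also

$$\mathbb E_\theta\big|(g(s)-\gamma g(s'))g'(s)\big|\le2\|g\|_\theta\|g'\|_\theta.$$

For an indicator $U$, (2) gives $\|\nabla\mathbb E_\theta U\|\le K\,\mathbb E_\theta U$. By Grönwall's inequality, the law of $O$ under $\theta'$ has a density in $[e^{-x},e^x]$ relative to its law under $\theta$. Together with the last display, this proves (b).

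The claims about $A_\theta$ follow from $\|\widehat V_\omega\|_\theta\le\|\omega\|$, by applying (b) along a fine subdivision of a segment. Finally, $\nabla J=\sum_n\gamma^n\mathbb E[r(s_n,a_n)\sum_{t\le n}\psi_\theta(s_t,a_t)]$. The $n$-th expectation is bounded by $\bar r(n+1)B$ and has Lipschitz constant at most $\bar r((n+1)L_l+(n+1)^2B^2)$. Summing over $n$ proves the claims about $G$. ∎

**Proof of Lemma B.2.** In this proof, $\lesssim$ hides constants that depend only on $\gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of Hilbert-valued $L^2(\mathbb R)$.

Extend $\theta$ by constants outside $[0,S]$, and extend $\Delta$ linearly to zero over one unit of time on each side. This increases $\int\|u\|^2$ by at most $18D^2$.

**Step 1: Localize along the policy path.** Put $v=K\|\dot\theta\|$ and $\ell(t)=\int_{-\infty}^tv$. For each integer $j\ge0$, define

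$$\varphi_j=(1-|\ell-j|)_+,\qquad I_j=\{t:|\ell(t)-j|<1\},\qquad v_j=v\,\mathbf 1_{I_j}.$$

Each $I_j$ is an interval, each time lies in at most two of them, and $\sum_j\varphi_j^2\ge1/2$.

Fix $j$ with $I_j\neq\emptyset$, and let $w=\varphi_j\Delta$. Then $w$ is Lipschitz with compact support, and $\dot w+A_\theta w=u_j$, where

$$\|u_j\|=\|\varphi_ju+\dot\varphi_j\Delta\|\le\|u\|\mathbf 1_{I_j}+Dv_j\quad\text{a.e.}$$

Since $w$ vanishes outside $I_j$, we may freeze $\theta$ there at its endpoint values. After doing so,

$$K\|\theta(t)-\theta(t')\|\le d(t,t'):=\Big|\int_{t'}^tv_j\Big|\le2.$$

Fix one value $\vartheta$ of this path, and let $\mathcal B_t$ be the operator that represents $\mathfrak a_{\theta(t)}$ on $L^2(\nu_\vartheta)$. By Lemma B.1, in that space,

$$\langle\mathcal B_tg,g\rangle\ge\kappa e^{-2}\|g\|_\vartheta^2,\qquad\|\mathcal B_t\|\le2e^2,\qquad\|\mathcal B_t-\mathcal B_{t'}\|\lesssim d(t,t').$$

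With $y_t=\widehat V_{w(t)}$, every $z\in L^2(\mathbb R;\mathcal H)$ satisfies

$$(\dot w,z)+(\mathcal By,\widehat V_z)=(u_j,z).\tag{17}$$

**Step 2: Two test functions.** Let $|\partial|$ be the Fourier multiplier with symbol $|\xi|$. For compactly supported Lipschitz paths $f,g$ in a real Hilbert space, Plancherel's theorem gives

$$(f,|\partial|g)=\frac1{2\pi}\iint\frac{\langle f_t-f_{t'},g_t-g_{t'}\rangle}{(t-t')^2}\,dt\,dt'.\tag{18}$$

Writing $[f]^2=(f,|\partial|f)$, it also gives

$$(\dot f,|\partial|f)=0,\qquad\big\||\partial|f\big\|_2=\|\dot f\|_2,\qquad|(f,\dot g)|\le[f][g].$$

Define the commutator term

$$Y^2=\frac1{2\pi}\iint\frac{\|(\mathcal B_t-\mathcal B_{t'})y_{t'}\|_\vartheta^2}{(t-t')^2}\,dt\,dt'.$$

Insert $\mathcal B_ty_t-\mathcal B_{t'}y_{t'}=\mathcal B_t(y_t-y_{t'})+(\mathcal B_t-\mathcal B_{t'})y_{t'}$ into (18). This gives

$$(\mathcal By,|\partial|y)\ge\kappa e^{-2}[y]^2-Y[y],\qquad[\mathcal By]\le2e^2[y]+Y.$$

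Taking $z=|\partial|w$ and then $z=\dot w$ in (17), we obtain

$$\kappa e^{-2}[y]^2\le Y[y]+\|u_j\|_2\|\dot w\|_2,$$

$$\|\dot w\|_2^2\le\|u_j\|_2\|\dot w\|_2+(2e^2[y]+Y)[y].$$

The first inequality gives $[y]^2\lesssim Y^2+\|u_j\|_2\|\dot w\|_2$. The second then gives $\|\dot w\|_2^2\lesssim\|u_j\|_2^2+Y^2$. Since $A_\theta w=u_j-\dot w$,

$$\|A_\theta w\|_2^2\lesssim\|u_j\|_2^2+Y^2.\tag{19}$$

**Step 3: Bound the commutator.** Let $\mathcal Mv_j$ be the uncentered Hardy–Littlewood maximal function of $v_j$, which satisfies $\|\mathcal Mv_j\|_2\lesssim\|v_j\|_2$. Since $d(t,t')\le\min\{2,|t-t'|\,\mathcal Mv_j(t')\}$,

$$\int\frac{d(t,t')^2}{(t-t')^2}\,dt\le8\,\mathcal Mv_j(t').$$

Coercivity and $\|w\|\le D$ give

$$\|y_t\|_\vartheta^2\lesssim\langle A_{\theta(t)}w(t),w(t)\rangle\le D\|A_{\theta(t)}w(t)\|.$$

Therefore

$$Y^2\lesssim D\int\|A_\theta w\|\,\mathcal Mv_j\lesssim D\|A_\theta w\|_2\|v_j\|_2.$$

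Substituting into (19) and applying Young's inequality yields

$$\int\varphi_j^2\|A_\theta\Delta\|^2\lesssim\int_{I_j}\big(\|u\|^2+D^2v^2\big).$$

Summing over $j$ completes the proof. ∎

## G. Proof of Markovian Noise

**Proof of Lemma C.1.** We use the Poisson equation method (Benveniste et al., 1990). For the restarted chain, a solution is the discounted value of the "reward" $\Psi$:

$$H_X(s)=\sum_{j\ge0}\gamma^j\,\mathbb E\big[\Psi(X,O_j)\mid s_0=s\big],$$

where the trajectory follows $\pi_\theta$ and $P$ without resets. The law of its first $j+1$ transitions is $(j+1)B$-Lipschitz in $\theta$ in total variation. So $H_X(s)$ is bounded and Lipschitz in $X$, uniformly in $s$. Moreover,

$$H_X(s)=\mathbb E[\Psi(X,O)\mid s]+\gamma P_\theta H_X(s),\qquad(1-\gamma)\int H_X\,d\eta=\mathbb E_\theta\Psi(X,O).$$

It follows that $\mathsf m_t=\xi_t+H_{X_t}(s_{t+1})-H_{X_t}(s_t)$ is a bounded martingale difference along Algorithm 1. Write

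$$\xi_t=\mathsf m_t+\big[H_{X_t}(s_t)-H_{X_{t+1}}(s_{t+1})\big]+\big[H_{X_{t+1}}(s_{t+1})-H_{X_t}(s_{t+1})\big].$$

Multiply by $\beta_t$ and sum. By summation by parts and monotonicity of the steps, the first bracket contributes $\mathcal O(\beta_{t'})=\mathcal O(\sigma)$. Since $\|X_{t+1}-X_t\|=\mathcal O(\beta_t)$, the second contributes $\mathcal O(\sigma^2)=\mathcal O(\sigma)$.

For the martingale, we use Pinelis (1994, Theorem 3.5): if a Hilbert-valued martingale starts at zero and its increments satisfy $\sum_j\|d_j\|_\infty^2\le b^2$, then its maximal norm is at least $z$ with probability at most $2e^{-z^2/(2b^2)}$. Applying this to $\sum_t\beta_t\mathsf m_t$, with $b=\mathcal O(\sigma)$, proves the lemma. ∎
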